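\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\A}{\mathscr A}
\newcommand{\La}{\Lambda}
\newcommand{\dd}{\mathrm d}

\begin{document}

\title{A short proof of the Li--Shao stability criteria for non-homogeneous regime-switching diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Shao proved two moment stability criteria for diffusions which are switched by a finite irreducible Markov chain and whose regimes share a Lyapunov function. One gives an algebraic rate for two regimes. The other gives exponential decay when the Lyapunov function has nonpositive drift in all regimes and is dissipated at a constant rate in one of them. We derive both, with the same algebraic exponent and with almost sure convergence, from a single three-line inequality. It uses a nonnegative solution of the Poisson equation of the chain, for which every error term has the favourable sign. The algebraic criterion is obtained for any finite number of regimes, with an exponent that is optimal under its hypotheses.
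\end{abstract}

\section{Introduction}

The aim of this note is to give one short proof of both main theorems of Li and Shao \cite{LS}. These theorems determine how fast a diffusion decays when it is switched at random among regimes with different decay rates. General accounts of such processes can be found in \cite{MY,YZ}.

The process under study is a pair $(X_t,\La_t)$ with
\begin{equation}\label{sde}
\dd X_t=b(t,X_t,\La_t)\,\dd t+\sigma(t,X_t,\La_t)\,\dd B_t,\qquad X_0=x_0\in\R^d.
\end{equation}
The Markov chain $(\La_t)$ lives on $\cS=\{1,\dots,N\}$, has an irreducible conservative rate matrix $Q=(q_{ij})$, and is independent of the $d$-dimensional Brownian motion $(B_t)$. We write $q_i=-q_{ii}$, and $\pi$ for the invariant distribution, all of whose entries are positive. As in \cite{LS}, equation \eqref{sde} is assumed to have a unique global solution.

Two examples from \cite{LS} show what is at stake. In both, $N=2$, $d=1$ and
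\begin{equation}\label{lin}
\dd X_t=-r(t,\La_t)X_t\,\dd t+\sqrt{r(t,\La_t)}\,X_t\,\dd B_t,\qquad x_0\neq0 .
\end{equation}

\begin{exam}\label{ex1}
Let $r(t,1)=1$ and $r(t,2)=1/(1+t)$. Without switching, $\E X_t^2$ would decay like $e^{-t}$ or $t^{-1}$. By \cite[Theorem 2.7]{LS}, the switched process decays exponentially for all $q_1,q_2>0$.
\end{exam}

\begin{exam}\label{ex2}
Let $r(t,i)=i/(1+t)$. The two unswitched rates are now $t^{-1}$ and $t^{-2}$. By \cite[Theorem 2.4]{LS}, the switched process satisfies $\E X_t^2\le t^{-(\pi_1+2\pi_2)+o(1)}$.
\end{exam}

In \cite{LS} the two theorems have separate proofs. The algebraic one uses a Lyapunov function with a free parameter, an estimate for each regime, three time thresholds, a min--max over the parameter and a limit $\varepsilon\to0$. The exponential one uses characterizations of nonsingular M-matrices and the L\'evy--Desplanques theorem. The exponential estimate also follows quickly from the Perron--Frobenius analysis of Bardet, Gu\'erin and Malrieu \cite[Propositions 4.1 and 4.2]{BGM}. That analysis concerns rates which are constant in time, and does not cover Example \ref{ex2}.

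Our proof is as follows. Suppose that regime $i$ dissipates a function $\rho$ at rate $c_i\psi(t)$, where $c_i\geq0$ and $\psi$ is positive and nonincreasing. Put $\eta=\sum_i\pi_ic_i$, solve $Qg=c-\eta$ with $g\ge0$, and apply It\^o's formula to
\begin{equation}\label{V}
V(t,x,i)=\big(1+g_i\psi(t)\big)\rho(t,x).
\end{equation}
The jumps of $V$ replace each $c_i$ by $\eta$. The remaining terms are nonpositive and can be dropped. The case $\psi\to0$ is the algebraic theorem, and the case $\psi\equiv1$ is the exponential theorem. There is no parameter to tune and no eigenvalue problem, and the estimate holds from time $0$.

Correcting a Lyapunov function by a solution of the Poisson equation is a known device. For switching diffusions it appears in Khasminskii, Zhu and Yin \cite{KZY} and in Nguyen and Yin \cite[Theorem 3.1]{NY}. Closest to \eqref{V} is the function $\rho+\xi_ih$ of Shao and Xi \cite[Theorem 2.4]{SX}; ours corresponds to $h=\psi\rho$. These arguments give stability in probability for time-homogeneous equations, and they make the error terms small by taking a small power of $\rho$ or a small neighbourhood of the origin. Multiplying the corrector by a decreasing gain is also classical in stochastic approximation \cite{BMP}, and the two-state weight in \cite{LS} is already affine in $\psi$. What we add is the observation that, under the hypotheses of \cite{LS}, the choice $g\ge0$ makes smallness unnecessary.

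Section 2 begins with two lemmas and deduces the results of Li and Shao as Theorems \ref{alg} and \ref{exp}. The rest of the section is not needed for these proofs. It discusses the constants, returns to the examples, and ends with an application to feedback control.

\section{Stability of the switching process}

Let $a=\sigma\sigma^*$. For $f$ of class $C^{1,2}$ in $(t,x)$, the generators of regime $i$ and of the pair $(X_t,\La_t)$ are
\[
L^{(i)}f=\partial_tf+\sum_kb_k(t,x,i)\,\partial_kf+\frac12\sum_{k,l}a_{kl}(t,x,i)\,\partial_k\partial_lf,
\]
\[
\A f(t,x,i)=L^{(i)}f(t,x,i)+\sum_jq_{ij}f(t,x,j).
\]
We use two textbook facts. The first is It\^o's formula \cite[Theorem 1.45]{MY}: the process $f(t,X_t,\La_t)-\int_0^t\A f(s,X_s,\La_s)\,\dd s$ is a local martingale. The second is that a nonnegative c\`adl\`ag local martingale $(Y_t)$ with $\E Y_0<\infty$ is a supermartingale, so that $\E Y_t\le\E Y_0$ and $\sup_tY_t<\infty$ a.s.

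Throughout, $p>0$, and a \emph{Lyapunov function} means a function $\rho\in C^{1,2}(\R^+\times\R^d)$ with $\rho(t,x)\ge|x|^p$. Inequalities involving $\rho$ are required for all $(t,x)$.

\begin{lem}\label{poisson}
Let $c\in\R^N$ and $\eta=\sum_i\pi_ic_i$. There is a unique $g\in\R^N$ such that $\min_ig_i=0$ and $(Qg)_i=c_i-\eta$ for all $i$.
\end{lem}

\begin{proof}
If $Qf=0$, the chain cannot leave the set where $f$ is maximal, so $f$ is constant by irreducibility. Thus $Q$ has rank $N-1$. Since $\pi Q=0$, its range is $\{v:\sum_i\pi_iv_i=0\}$, which contains $(c_i-\eta)_i$. Take any preimage and subtract its minimum.
\end{proof}

\begin{lem}\label{key}
Let $\psi\in C^1(\R^+)$ be positive and nonincreasing, let $c_1,\dots,c_N\ge0$, and let $\rho$ be a Lyapunov function with
\begin{equation}\label{H}
L^{(i)}\rho\le-c_i\psi(t)\rho,\qquad i\in\cS.
\end{equation}
With $\eta$ and $g$ as in Lemma \ref{poisson}, put
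\[
K=\max_ig_i,\qquad \Phi(t)=\int_0^t\frac{\eta\,\psi(s)}{1+K\psi(s)}\,\dd s .
\]
Then
\begin{equation}\label{bound}
\E|X_t|^p\le\big(1+K\psi(0)\big)\rho(0,x_0)\,e^{-\Phi(t)},\qquad t\ge0,
\end{equation}
and $\sup_te^{\Phi(t)}|X_t|^p<\infty$ a.s.
\end{lem}

\begin{proof}
The function $V$ of \eqref{V} satisfies $|x|^p\le V\le(1+K\psi)\rho$. As $g_i\geq 0$, both $g_i\psi L^{(i)}\rho$ and $g_i\psi'\rho$ are nonpositive. Hence
\begin{equation}\label{main}
\begin{split}
\A V&=L^{(i)}\rho+g_i\psi L^{(i)}\rho+g_i\psi'\rho+(Qg)_i\,\psi\rho\\
&\le-c_i\psi\rho+(c_i-\eta)\psi\rho\\
&=-\eta\psi\rho\ \le\ -\Phi'V .
\end{split}
\end{equation}
In other words $\A(e^\Phi V)\le0$. By It\^o's formula,
\[
0\le e^{\Phi(t)}|X_t|^p\le e^{\Phi(t)}V(t,X_t,\La_t)\le Y_t
\]
for a local martingale $(Y_t)$ with $Y_0=V(0,x_0,\La_0)\le(1+K\psi(0))\rho(0,x_0)$. Being nonnegative, it satisfies $\E Y_t\le\E Y_0$ and $\sup_tY_t<\infty$ a.s. This gives both assertions.
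\end{proof}

The first theorem contains \cite[Theorem 2.4]{LS}, which is its two-state case.

\begin{thm}\label{alg}
Let $\psi\in C^1(\R^+)$ be positive and nonincreasing, with $\psi(t)\to0$ and $\Psi(t):=\int_0^t\psi(s)\,\dd s\to\infty$. Suppose that a Lyapunov function satisfies \eqref{H} with constants $c_i\ge0$, not all zero. Then $X_t\to0$ a.s., and
\begin{equation}\label{rate}
\limsup_{t\to\infty}\frac{\log\E|X_t|^p}{\Psi(t)}\le-\eta<0,\qquad \eta=\sum_i\pi_ic_i .
\end{equation}
In particular, if $N=2$ and $(c_1,c_2)=(\theta,1)$ with $\theta\in[0,1)$, then \eqref{rate} holds with $\eta=(1+\kappa\theta)/(1+\kappa)$, where $\kappa=q_2/q_1$.
\end{thm}

\begin{proof}
We have $\Phi'/\Psi'=\eta/(1+K\psi)\to\eta>0$, so $\Phi/\Psi\to\eta$ by l'H\^opital's rule. Both conclusions now follow from Lemma \ref{key}. For $N=2$ one has $\pi=(\kappa,1)/(1+\kappa)$.
\end{proof}

The second theorem is \cite[Theorem 2.7]{LS}. There the regimes $i\ne i_0$ are required to satisfy $L^{(i)}\rho\le-\psi_i(t)\rho$ for some continuous $\psi_i\ge0$, which amounts to $L^{(i)}\rho\le0$.

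\begin{thm}\label{exp}
Suppose that, for some $i_0\in\cS$ and $c_{i_0}>0$, a Lyapunov function satisfies
\[
L^{(i_0)}\rho\le-c_{i_0}\rho,\qquad L^{(i)}\rho\le0\quad(i\ne i_0).
\]
Then $X_t\to0$ a.s., and there is $\gamma>0$ such that
\[
\limsup_{t\to\infty}\frac{\log\E|X_t|^p}{t}\le-\gamma .
\]
\end{thm}

\begin{proof}
Apply Lemma \ref{key} with $\psi\equiv1$ and $c_i=0$ for $i\ne i_0$. Then $\Phi(t)=\gamma t$ with $\gamma=\pi_{i_0}c_{i_0}/(1+K)>0$.
\end{proof}

This completes the proofs of the two main results of \cite{LS}. We turn to their constants.

\begin{rem}\label{two}
For two states with $c_1\le c_2$, Lemma \ref{poisson} can be replaced by the formula
\[
g=(K,0),\qquad K=\frac{c_2-c_1}{q_1+q_2}.
\]
At the limiting value of its parameter, and up to a common factor, the weight used in \cite[Theorem 2.4]{LS} corresponds to the solution $(0,-K)$ of the same Poisson equation. With that choice the two terms dropped in \eqref{main} are nonnegative and have to be estimated.
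\end{rem}

\begin{rem}
Theorem \ref{alg} also contains the extension to $N$ states in \cite[Proposition 2.5]{LS}. (We read its hypothesis as \eqref{H}, as its proof does; the factor $\psi$ is missing from the printed statement.) Let $\cS_0\neq\cS$ be the set where $c$ takes its least value $\tilde c_1$, and let $\tilde c_2$ be the least value of $c$ on $\cS_1=\cS\setminus\cS_0$. The exponent obtained there is $(\tilde c_2+\kappa\tilde c_1)/(1+\kappa)$, where
\[
\kappa=\frac{\max_{i\in\cS_1}\sum_{j\in\cS_0}q_{ij}}{\min_{j\in\cS_0}\sum_{i\in\cS_1}q_{ji}}
\]
and the denominator is assumed positive. Under $\pi$ the flows between $\cS_0$ and $\cS_1$ balance, so $\pi(\cS_0)\le\kappa\,\pi(\cS_1)$. Thus $\pi(\cS_1)\ge1/(1+\kappa)$, and
\[
\eta\ge\tilde c_1+(\tilde c_2-\tilde c_1)\,\pi(\cS_1)\ge\frac{\tilde c_2+\kappa\tilde c_1}{1+\kappa}.
\]
\end{rem}

The linear equation \eqref{lin} shows that the exponent in \eqref{rate} cannot be improved.

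\begin{prop}\label{sharp}
Let $c$ and $\psi$ be as in Theorem \ref{alg}, and let $(X_t)$ solve \eqref{lin} with $r(t,i)=c_i\psi(t)$. Then \eqref{H} holds with $p=2$ and $\rho=x^2$, and $\log\E X_t^2/\Psi(t)\to-\eta$. If also $\int_0^\infty\psi^2\,\dd s<\infty$, then $e^{\eta\Psi(t)}\E X_t^2$ stays between two positive constants.
\end{prop}

\begin{proof}
Since $L^{(i)}x^2=-c_i\psi x^2$, the upper bounds follow from \eqref{rate}, \eqref{bound} and $\Phi(t)\ge\eta\Psi(t)-\eta K\int_0^t\psi^2\,\dd s$.

For the lower bounds, put $R_t=\int_0^tr(s,\La_s)\,\dd s$. Then
\[
X_t^2=x_0^2\exp\Big(-3R_t+2\int_0^t\sqrt{r(s,\La_s)}\,\dd B_s\Big).
\]
Conditioning on the chain gives $\E X_t^2=x_0^2\,\E e^{-R_t}$, as in \cite[Section 1]{LS}. It\^o's formula for $\psi(t)g_{\La_t}$, together with $0\le g\le K$ and $\psi'\le0$, yields
\[
\E R_t-\eta\Psi(t)=\psi(t)\E g_{\La_t}-\psi(0)\E g_{\La_0}-\int_0^t\psi'(s)\,\E g_{\La_s}\,\dd s\le K\psi(0).
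\]
By Jensen's inequality, $\E X_t^2\ge x_0^2\,e^{-K\psi(0)}e^{-\eta\Psi(t)}$.
\end{proof}

We can now put explicit rates on the two examples. In Example \ref{ex1}, estimate \eqref{bound} with $\psi\equiv1$, $c=(1,0)$ and $K=1/(q_1+q_2)$ gives $\E X_t^2=O(e^{-\gamma t})$ with $\gamma=q_2/(1+q_1+q_2)$. We do not claim that this exponential rate is optimal. In Example \ref{ex2}, Proposition \ref{sharp} gives the exact order,
\[
\E X_t^2\asymp(1+t)^{-(2q_1+q_2)/(q_1+q_2)} .
\]

Finally, consider the intermittent feedback proposed in \cite{LS}, in which a two-state chain turns a control off in state $1$ and on in state $2$. Assume that a Lyapunov function satisfies $L^{(1)}\rho\le0$ for the uncontrolled equation, and $L^{(2)}\rho\le-k\rho$ with $k>0$ for the controlled one. Lemma \ref{key} and Remark \ref{two} give
\[
\E|X_t|^p\le\Big(1+\frac{k}{q_1+q_2}\Big)\rho(0,x_0)\exp\Big(-\frac{kq_1\,t}{k+q_1+q_2}\Big),\qquad t\ge0 .
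\]
This rate is guaranteed although the state is observed only during a long-run fraction $q_1/(q_1+q_2)$ of the time.

\end{document}
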